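# Gaussian Differential Privacy at the Price of Finitely Many Observations

Claude

*Autonomous unpublished manuscript*

## Abstract

Private bootstrap methods are designed and justified one procedure at a time. We study whether a single private release, computed from $n$ observations, can instead take the place of a genuine subsample of $m=n-d$ observations. For sums of bounded feature vectors, in parametric and non-parametric models, we determine the smallest total variation error of such a release under $\mu$-Gaussian Differential Privacy. For fixed $d$ and every $\mu$ outside a discrete set, this error has the exact order $n^{-s}$, where the integer $s$ is given by a moment problem.

For small $\mu$ there is a sharp transition at $d=\Delta^2/\mu^2$, where $\Delta$ is the Mahalanobis diameter of the sample space. Below it the error is of order $1/n$, and above it the error is $O(n^{-cd})$. In particular, for contingency tables and bounded exponential families one can publish a private synthetic sample of $n-O(1)$ records. Every analysis of this sample, including any bootstrap with any number of replications, behaves as on real data up to an arbitrarily high prescribed power of $1/n$.

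## 1 Introduction

Differential Privacy (Dwork et al., 2006) limits what a published statistic can reveal about any one person. The randomization it requires changes the sampling distribution of the statistic, and classical tests and confidence intervals no longer apply as they stand. For point estimation the change is often invisible in the limit (Smith, 2011). Quantifying uncertainty is harder, because the standard tool, the bootstrap, returns to the data many times.

Several private resampling schemes address this difficulty. Wang et al. (2025) privatize each replicate, Chadha et al. (2024) aggregate little bootstraps, and Shoham et al. (2025) apply a private estimator to subsamples. More recently, Pandey et al. (2026) add noise to the final resampling quantile instead of the replicates, and Sohn and Ročková (2026) train a private generator of replicates. These works do not establish the higher-order accuracy of the classical bootstrap, which Chadha et al. (2024) state as an open problem.

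Our starting point is the $m$ out of $n$ bootstrap of Dette and Graw (2025), which is tuned against the following benchmark. For an estimator with variance $\sigma^2/n$ and sensitivity $l/n$, the Gaussian mechanism lengthens a confidence interval by a factor of about $1+l^2/(2\sigma^2\mu^2n)$. The same factor arises if one simply discards $l^2/(\sigma\mu)^2$ observations. This number is a deficiency in the sense of Hodges and Lehmann (1970).

We ask whether this comparison can be taken literally. Can a private release from $n$ observations have the *distribution* of a non-private statistic from $n-d$ observations, with $d$ bounded? If so, all procedures based on that statistic become private at once and keep their properties. In regular models one observation is worth an amount of order $1/n$ (Mammen, 1986), so the question concerns errors of order $o(1/n)$.

The closest results we know are the following. Awan and Cai (2025) construct private synthetic data that are efficient to first order. Raskhodnikova et al. (2021) and Cheu and Nayak (2025) bound the sample complexity of private sampling. Awan and Vadhan (2023) find exactly optimal private tests for binary data. The idea that sampling variability can serve as privacy noise appears in Chaudhuri and Mishra (2006) and Bhaskar et al. (2011), under weaker notions of privacy.

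**Our contribution:** We answer the question for sums of bounded feature vectors. First, we find the exact order of the optimal error among all private mechanisms (Theorem 3.2). Second, we show that a bounded number of discarded observations buys any prescribed polynomial accuracy. As $\mu\to0$, the number needed is asymptotically $\Delta^2/\mu^2$, whether one asks for the error $o(1/n)$ or for any fixed higher power of $1/n$ (Theorem 3.3). Third, for categorical data we find the largest possible $m$ when $\mu$ decreases with $n$ (Theorem 3.4). As a consequence, the bootstrap keeps its higher-order accuracy in these models, and the number of replications has no effect on privacy.

**Structure of the paper:** Section 2 recalls Gaussian Differential Privacy and states the problem. Section 3 contains the mechanism and the results, and Section 4 gives examples. All proofs are in the appendix.

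## 2 Background

### 2.1 Gaussian Differential Privacy

A *test* is a measurable function with values in $[0,1]$, and we write $Qf=\int f\,dQ$. Let $\Phi$ be the standard normal distribution function and put
$$\Gamma_\mu(u)=\Phi(\Phi^{-1}(u)+\mu).$$
This function is continuous, increasing and concave on $[0,1]$, and $\Gamma_\mu(0)=0$.

**Definition 2.1** (Dong et al., 2022). Two laws $Q,Q'$ are *$\mu$-close* if $Q'f\le\Gamma_\mu(Qf)$ for all tests $f$. A mechanism is *$\mu$-GDP* if its output laws are $\mu$-close for any two datasets that differ in one record.

Passing from $f$ to $1-f$ shows that closeness is symmetric. We use the following facts from Dong et al. (2022). Post-processing preserves $\mu$-GDP, and the squared parameters add under adaptive composition. A statistic of Euclidean sensitivity $L$ becomes $\mu$-GDP when independent $N(0,L^2/\mu^2)$ noise is added to its coordinates.

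Moreover, a $\mu$-close pair is the image of $(N(0,1),N(\mu,1))$ under a Markov kernel. Its $\chi^2$-divergence is therefore at most $e^{\mu^2}-1$, and the Cauchy–Schwarz inequality gives the Hammersley–Chapman–Robbins bound
$$(Q'h-Qh)^2\le(e^{\mu^2}-1)\operatorname{Var}_Q(h).\tag{1}$$

*Remark 2.1.* The privacy statement of Dette and Graw (2025) is a limit in the number $B$ of replicates, with $m$ and $n$ fixed. It is not uniform along their choice $m\approx n/B$. For the mean of data in $[0,1]$ with $m=1$ and $B=n$, each replicate is one record plus noise of standard deviation $1/(\mu\sqrt n)$. The event that some replicate exceeds $1/2$ has limiting probability $0$ for the data $(0,\dots,0)$ and $1-1/e$ for $(1,0,\dots,0)$. All mechanisms below satisfy Definition 2.1 exactly.

### 2.2 The cost of privacy in observations

Let $X_1,\dots,X_n$ be independent with law $P$ on a known compact set $K\subset\mathbb R^p$, and let $S_j=X_1+\dots+X_j$. Typically $X_i$ is a vector of cell indicators, sufficient statistics or powers of the $i$th observation. The model $\mathcal P$ is a nonempty, weakly closed set of laws on $K$ with two properties.

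**(A1)** One of the following holds.

- *Lattice case* ($\mathbb G=\mathbb Z^p$): $K\subset\mathbb Z^p$, the set $K-K$ generates $\mathbb Z^p$, and $P(\{x\})$ is bounded away from zero for $x\in K$ and $P\in\mathcal P$.
- *Continuous case* ($\mathbb G=\mathbb R^p$): for some $n_0$, the sum $S_{n_0}$ has a Lebesgue density that is bounded uniformly over $\mathcal P$.

**(A2)** Let $dP_a\propto e^{a\cdot x}dP$. Call $P\in\mathcal P$ *interior* if its support is $K$ and $P_a\in\mathcal P$ for all small $a$. The interior laws are dense in $\mathcal P$.

Assumption (A2) is used only for lower bounds. We write $b=b_P$ and $\Sigma=\Sigma_P$ for the mean and covariance of $P$, and define
$$\Delta^2=\max_{P\in\mathcal P}\ \max_{v\in K-K}\ v^\top\Sigma_P^{-1}v .$$
For $p=1$, $\Delta$ is the largest value of the ratio $l/\sigma$ from the introduction. The quantity of interest is
$$e_n(d,\mu)=\inf_M\ \sup_{P\in\mathcal P}\ \operatorname{TV}\big(\mathcal L_P(M(X_1,\dots,X_n)),\ \mathcal L_P(S_{n-d})\big),$$
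where the infimum is over all $\mu$-GDP mechanisms on $K^n$.

Suppose that $\mathcal P$ lies in an exponential family $\{P_a\}$. Then the law of $(X_1,\dots,X_m)$ given $S_m$ does not depend on $P$, and anyone can turn the release into a synthetic sample. In this case $e_n(d,\mu)$ is also the smallest worst-case distance between a private synthetic sample and $P^{\otimes(n-d)}$.

## 3 Private $m$ out of $n$ Subsampling

Deleting a random set $D$ of $d$ records subtracts $S_D=\sum_{i\in D}X_i$ from $S_n$. This reproduces the law of $S_{n-d}$ exactly. It is not private, since $S_D$ is bounded. We replace $S_D$ by a private noise that has the same low-order moments given the data.

**Definition 3.1.** A law $\nu$ on $\mathbb G$ is *$\mu$-admissible* if $\nu$ and its translate $\nu*\delta_v$ are $\mu$-close for all $v\in K-K$. Let $\mu_s(d,P)$ be the infimum of all $\mu$ for which some $\mu$-admissible law has the same moments as $S_d$ up to order $2s$, with $\inf\emptyset=\infty$. Put
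$$\mu_s(d)=\sup_{P\in\mathcal P}\mu_s(d,P).$$

Wide Gaussian laws, rounded in the lattice case, show that $0=\mu_0(d)\le\mu_1(d)\le\cdots$. These thresholds do not depend on $n$.

Fix $d,s\ge1$ and numbers $\mu_{s-1}(d)<\mu'<\mu''<\mu$, and let $r=2s-1$. The *moment vector* of a measure collects its moments of orders $1\le|\alpha|\le r$. Let $\vartheta(P)$ be the moment vector of $S_d$. The mechanism chooses from a finite list of noise laws.

**Lemma 3.1.** *There are finitely many $\mu'$-admissible laws $\nu_l$ with finite moments of all orders and moment vectors $\vartheta_l$, together with bounded functions $\psi_{l,\alpha}$ and radii $R_l>0$, such that the weights*
$$w_l(y;\vartheta)=1+\sum_{1\le|\alpha|\le r}(\vartheta_\alpha-\vartheta_{l,\alpha})\,\psi_{l,\alpha}(y)$$
*have the following properties.*

1. *For each $P\in\mathcal P$ there is an $l$ with $|\vartheta(P)-\vartheta_l|\le R_l/4$.*
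2. *For every $\vartheta$, the signed measure $w_l(\cdot;\vartheta)\nu_l$ has mass one and moment vector $\vartheta$.*
3. *If $|\vartheta-\vartheta_l|\le R_l$, then $\lambda^{-1/2}\le w_l(\cdot;\vartheta)\le\lambda^{1/2}$, where $\lambda=\Phi(\mu'')/\Phi(\mu')$.*

> **Algorithm 1: $\mu$-GDP subsampling**
>
> **Input:** records $X_1,\dots,X_n\in K$, with $n\ge2d$.
>
> 1. Let $\hat\vartheta$ be the average of $(S_D^\alpha)_{1\le|\alpha|\le r}$ over all sets $D$ of $d$ indices.
> 2. Compute the same average from the first $\lfloor n/2\rfloor$ records. Privatize it by the Gaussian mechanism with parameter $\sqrt{\mu^2-\mu''^2}$, and call the result $\tilde\vartheta$.
> 3. Choose $l$ to minimize $|\tilde\vartheta-\vartheta_l|/R_l$.
> 4. If $|\hat\vartheta-\vartheta_l|\le R_l$, draw $N$ from $w_l(\cdot;\hat\vartheta)\nu_l$. Otherwise draw $N$ from $\nu_l$.
>
> **Output:** $S_n-N$.

**Privacy Guarantee.** The vector $\hat\vartheta$ is used without added noise. This is possible because it changes the density of the output only by a factor close to one.

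**Theorem 3.1.** *Algorithm 1 is $\mu$-GDP for every $n\ge2d$.*

**Accuracy.** Our main result shows that no mechanism improves on the rate obtained by matching moments.

**Theorem 3.2.** *Assume (A1) and (A2), and fix $d,s\ge1$ and $\mu>0$.*

1. *If $\mu>\mu_{s-1}(d)$, the output of Algorithm 1 is within total variation distance $O(n^{-s})$ of $S_{n-d}$, uniformly over $\mathcal P$.*
2. *If $\mu<\mu_s(d)$, then $\liminf_{n\to\infty}n^s e_n(d,\mu)>0$.*

*In particular,*
$$e_n(d,\mu)\asymp n^{-s}\qquad\text{whenever}\quad\mu_{s-1}(d)<\mu<\mu_s(d).$$

Total variation does not increase under post-processing, which gives the following consequence.

**Corollary 3.1.** *Let $\mu>\mu_{s-1}(d)$ and $m=n-d$. Apply any collection of randomized procedures based on $S_m$ to the output of Algorithm 1. The results are jointly $\mu$-GDP, and their joint law is within $O(n^{-s})$ of their non-private law. The constant does not depend on the procedures. In an exponential family the same holds for arbitrary procedures based on $X_1,\dots,X_m$, applied to the synthetic sample.*

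Thus a bootstrap interval with coverage error $O(n^{-s})$ keeps this accuracy. Its length behaves as in a non-private study with $n-d$ observations.

**Choice of $m$.** It remains to locate the thresholds.

**Theorem 3.3.** *Assume (A1).*

1. *For every $d\ge1$ we have $\mu_1(d)^2\ge\log(1+\Delta^2/d)$.*
2. *For every $\varepsilon>0$ there is a $c>0$ such that $\mu_{\lfloor cd\rfloor}(d)\le(1+\varepsilon)\Delta/\sqrt d$ for all large $d$.*
3. *For fixed $d$ we have $\mu_s(d)\to\infty$ as $s\to\infty$. In the lattice case $\mu_s(d)=\infty$ once $2s>\ell d$, where $\ell$ is the length of the range of the first coordinate on $K$.*

By part 3, Theorem 3.2 gives the exact rate for all $\mu$ outside a discrete set. By parts 1 and 2, the first $\lfloor cd\rfloor$ thresholds nearly coincide, which produces a sharp transition.

**Corollary 3.2.** *Assume (A1) and (A2). For every $\varepsilon\in(0,1)$ there are $c,\bar\mu>0$ such that, for fixed $\mu\le\bar\mu$ and fixed $d\ge1$,*
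$$e_n(d,\mu)\asymp\frac1n\quad\text{if }d\le(1-\varepsilon)\frac{\Delta^2}{\mu^2},\qquad\quad e_n(d,\mu)=O(n^{-cd})\quad\text{if }d\ge(1+\varepsilon)\frac{\Delta^2}{\mu^2}.$$
*For arbitrary $\mu>0$ the second bound holds for all large $d$. In the lattice case $e_n(d,\mu)\gtrsim n^{-\ell d/2-1}$, so the linear growth of the exponent is optimal.*

When $\mu$ is of order $n^{-1/2}$ or smaller, privacy costs a substantial part of the sample. For categorical data the transition can be located in this regime as well.

**Theorem 3.4.** *Let $K=\{0,e_1,\dots,e_{k-1}\}$ with $k\ge2$ encode $k$ categories, and let $\mathcal P$ consist of all laws that give each category probability at least $c_0\in(0,1/k)$. Let $\mu$, $d$ and $m=n-d$ depend on $n$, with $\min(m,d)/\log n\to\infty$. For every $\varepsilon\in(0,1)$ there are $c,C>0$ such that, for large $n$,*
$$e_n(d,\mu)\le e^{-c\min(m,d)}\quad\text{if }\ \mu^2\ge(1+\varepsilon)\Delta^2\Big(\frac1d-\frac1n\Big),$$
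$$e_n(d,\mu)\ge n^{-C}\quad\text{if }\ \mu^2\le(1-\varepsilon)\Delta^2\Big(\frac1d-\frac1n\Big).$$

The critical subsample size therefore solves
$$\frac1m=\frac1n+\frac{\Delta^2}{n^2\mu^2}.$$
This is the sample size suggested by the variance of the Gaussian mechanism. Theorem 3.4 attains it asymptotically for the whole distribution of the sample.

**Computational time.** The vector $\hat\vartheta$ is a polynomial in the power sums $\sum_iX_i^\alpha$ with $|\alpha|\le r$. Algorithm 1 therefore needs $O(n)$ operations and one noise draw. The list in Lemma 3.1 depends neither on $n$ nor on the data. It is obtained by compactness, and we give no bound on its size. Likewise, the constants in Theorem 3.2 depend on $\mathcal P,d,s,\mu$, and we make no claim about small samples.

## 4 Examples

### 4.1 Contingency tables

The model of Theorem 3.4 satisfies (A1) and (A2), and it is an exponential family. For distinct categories $x,x'$ and $v=x-x'$ we have $v^\top\Sigma^{-1}v=1/P(\{x\})+1/P(\{x'\})$. Hence $\Delta^2=2/c_0$ if $k\ge3$. For $c_0=0.01$ and $\mu=0.5$, the leading term $\Delta^2/\mu^2$ is $800$ records, however large $n$ is.

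Corollary 3.1 covers every analysis of the table. One example is the bootstrap for a regularized logistic regression with discrete covariates, whether or not the logistic model is correct.

### 4.2 Smooth functions of moments

Let $W$ have an arbitrary density on $[-1,1]$ bounded by a constant $C_0>1/2$, and let $X=(W,W^2,\dots,W^p)$. For uniform $W$, van der Corput's lemma bounds the characteristic function of $X$ by $O(|t|^{-1/p})$. So $S_{n_0}$ has a bounded density if $n_0>p^2$, and domination extends this to the whole model. Mixing with the uniform law verifies (A2).

The mechanism releases the first $p$ sample moments. For large enough $p$, these determine the Cornish–Fisher form of the bootstrap-$t$ limits to any given order (Hall, 1992), and also the confidence limits of any given order of accuracy of Hall (1983). All of them are covered at once, with no parametric assumption. In the submodel of truncated normal laws with natural parameter in a closed ball, $p=2$ already yields a full synthetic sample.

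# Appendix

## A Proofs

Densities and integrals on $\mathbb G$ refer to counting measure or Lebesgue measure. We write $\|\cdot\|$ for the total variation norm of a signed measure. Constants $c,C>0$ may change from line to line.

### A.1 Auxiliary results

We need three simple properties of admissible laws.

- Translates of $\mu$-admissible laws by elements of $\mathbb G$ are $\mu$-admissible. So are mixtures, by the concavity of $\Gamma_\mu$.
- It suffices to check admissibility on Lipschitz tests, since these approximate every test in $L^1(\nu+\nu*\delta_v)$. Hence admissibility passes to weak limits.
- Since $\Gamma_\mu(0)=0$, the support of an admissible law is invariant under $K-K$. It thus contains a translate of a lattice of full rank, and no nonzero polynomial vanishes on it.

By the last property, for admissible $\nu$ and any $r$ there is a ball $B$ on which the monomials of degree at most $r$ are linearly independent in $L^2(\nu|_B)$. Inverting their Gram matrix gives bounded functions $\psi_\alpha$, supported in $B$, with
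$$\int y^\beta\psi_\alpha(y)\,\nu(dy)=\mathbb 1\{\alpha=\beta\},\qquad|\alpha|,|\beta|\le r.\tag{2}$$

**Lemma A.1.** *Let $0<\mu<\mu'$ and $\lambda=\Phi(\mu')/\Phi(\mu)$.*

1. *Let $Q,Q'$ be $\mu$-close. If the laws $\tilde Q,\tilde Q'$ have densities in $[\lambda^{-1/2},\lambda^{1/2}]$ with respect to $Q,Q'$, then they are $\mu'$-close.*
2. *If $\nu$ is $\mu$-admissible, then the law $\nu_t=Z_t^{-1}e^{-t|y|}\nu$, with normalizing constant $Z_t$, is $\mu'$-admissible for small $t>0$.*

*Proof.* In part 1, concavity and $\Gamma_\mu(0)=0$ give
$$\tilde Q'f\le\lambda\,\Gamma_\mu(\tilde Qf)\quad\text{and}\quad\tilde Qf\le\lambda\,\Gamma_\mu(\tilde Q'f).\tag{3}$$
In part 2, apply the admissibility of $\nu$ to the test $fe^{-t|\cdot|}$. This gives $(\nu_t*\delta_v)f\le Z_t^{-1}e^{t|v|}\Gamma_\mu(\nu_tf)$. Since $Z_t\to1$ and $K-K$ is bounded and symmetric, the pair $(\nu_t,\nu_t*\delta_v)$ also satisfies (3) for small $t$.

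It remains to deduce $\tilde Q'f\le\Gamma_{\mu'}(\tilde Qf)$ from (3). By the log-concavity of $\Phi$, we have $\lambda\Gamma_\mu(u)\le\Gamma_{\mu'}(u)$ for $u\le1/2$. This settles the case $\tilde Qf\le1/2$. If $\tilde Q'f\ge1/2$, the second inequality in (3) gives $1-\tilde Qf\le\Gamma_{\mu'}(1-\tilde Q'f)$, which is equivalent to the claim. In the remaining case $\tilde Q'f<\tilde Qf$. ∎

**Lemma A.2.** *Let $s\ge0$ and $P\in\mathcal P$. Suppose that laws $\nu_j$ on $\mathbb R^p$ converge weakly to a $\mu$-admissible law $\nu$, and that their moments up to order $2s$ converge to those of $S_d$. Then for each $\mu'>\mu$ there is a $\mu'$-admissible law with finite moments of all orders that has the moments of $S_d$ up to order $2s+1$.*

*Proof.* Take $B$ and $\psi_\alpha$ from (2) with $r=2s+1$. Fix $\mu^*\in(\mu,\mu')$ and a small $\varepsilon>0$. We modify $\nu$ in four steps, omitting the first if $s=0$.

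*Step 1.* By uniform integrability, $\nu$ has the correct moments below order $2s$. By Fatou's lemma its moments of order $2s$ are finite. Their defect is
$$\big(\mathbb ES_d^\alpha-\nu(y^\alpha)\big)_{|\alpha|=2s}=\lim_{R\to\infty}\lim_{j\to\infty}\Big(\int_{|y|>R}y^\alpha\,d\nu_j\Big)_{|\alpha|=2s},$$
where $R$ runs through radii of $\nu$-null spheres. This vector lies in the closed convex cone generated by the vectors $(u^\alpha)_{|\alpha|=2s}$. It is therefore within $\varepsilon$ of a finite sum $\sum_ic_i(u_i^\alpha)$ with $c_i\ge0$ and $u_i\in\mathbb Z^p$.

For a large integer $T$, convolve $\nu$ with the law that puts mass $c_iT^{-2s}$ at $Tu_i$ and the remaining mass at $0$. As $T\to\infty$, this adds $\sum_ic_iu_i^\alpha$ to the moments of order $2s$ and nothing to the lower ones. The result is $\mu$-admissible, and its moments up to order $2s$ are correct within $2\varepsilon$.

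*Step 2.* Apply part 2 of Lemma A.1 with small $t$. The new law is $\mu^*$-admissible and has all moments. Those up to order $2s$ are correct within $3\varepsilon$.

*Step 3.* The vectors $(u^\alpha)_{|\alpha|=2s+1}$, $u\in\mathbb Z^p$, span the whole space and change sign with $u$. So the defect at order $2s+1$ is a nonnegative combination of them. Repeat the convolution of Step 1 with masses $c_iT^{-2s-1}$. We obtain a $\mu^*$-admissible law $\nu^*$ whose moments up to order $2s+1$ fall short by amounts $\varepsilon_\alpha$ with $|\varepsilon_\alpha|\le4\varepsilon$. Taking both values of $T$ large and $t$ small also ensures $\nu^*\ge\nu/2$ on $B$.

*Step 4.* By (2), the measure $\nu^*+\sum_{\alpha\ne0}\varepsilon_\alpha\psi_\alpha\nu$ has mass one and exactly the required moments. Its density with respect to $\nu^*$ is $1+O(\varepsilon)$. For small $\varepsilon$ it is $\mu'$-admissible by Lemma A.1. ∎

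Next we recall the saddlepoint form of the local limit theorem (Daniels, 1954; Richter, 1958). Let $\Lambda(a)=\log\int e^{a\cdot x}dP$, let $\Lambda^*$ be its Legendre transform, and let $q_j$ be the density of $S_j$. There is a $\rho_0>0$ such that, uniformly in $P\in\mathcal P$ and in $y\in\mathbb G$ with $|y/j-b|\le\rho_0$,
$$q_j(y)=(2\pi j)^{-p/2}\{\det\nabla^2\Lambda^*(y/j)\}^{1/2}e^{-j\Lambda^*(y/j)}\{1+O(1/j)\}.\tag{4}$$

This is the local Edgeworth expansion (Bhattacharya and Ranga Rao, 1976, Sections 19 and 22) for the tilt $P_a$ with mean $y/j$. It is evaluated at the mean, where the term of order $j^{-1/2}$ vanishes. Uniformity follows from (A1). For $P\in\mathcal P$ and $|a|\le1$, the covariances of $P_a$ are uniformly nonsingular. The moduli of their characteristic functions are uniformly below one outside any neighborhood of the origin (of the torus, in the lattice case). In the continuous case, Plancherel's theorem bounds the integrals of the $2n_0$th powers of these moduli.

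At $b$ the function $\Lambda^*$ and its gradient vanish, and its Hessian is $\Sigma^{-1}$. Let $\rho\le\rho_0/2$, $v\in K-K$ and $Z=y-jb$. For $|Z|\le\rho j$ and $j\ge j_0(\rho)$, Taylor expansion in (4) gives
$$q_j(y)=\det(2\pi j\Sigma)^{-1/2}\exp\Big\{-(1+O(\rho))\frac{Z^\top\Sigma^{-1}Z}{2j}+O(\rho)\Big\},\tag{5}$$
$$\frac{q_j(y-v)}{q_j(y)}=1+\frac{v^\top\Sigma^{-1}Z}{j}+O\Big(\frac{\rho|Z|+1}{j}\Big).\tag{6}$$
The constants do not depend on $\rho$, $j$ or $P$.

The next lemma is the usual bias bound for a higher-order kernel, applied to the law of a sum.

**Lemma A.3.** *Let $\chi$ be a signed measure on $\mathbb G$ with mass one, vanishing moments of orders $1,\dots,r$, and $\int(1+|y|)^{r+1}d|\chi|\le A$. Then $\|P^{*j}*\chi-P^{*j}\|\le C_rA\,j^{-(r+1)/2}$ for all $P\in\mathcal P$.*

*Proof.* We may take $j$ large. Let $U$ be uniform on $\{0,1\}^p$ in the lattice case and on $[0,1]^p$ in the continuous case. By (4), a fixed power $P^{*n_1}$ dominates a fixed positive multiple of a translate of $U$. Split $S_j$ into blocks of length $n_1$ and use a binomial tail bound. Apart from a part of mass $O(e^{-cj})$, the law $P^{*j}$ is then a mixture of translates of $g=U^{*i}$, where $i=\lfloor cj\rfloor$. It suffices to bound $\|g*\chi-g\|$.

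The coordinates of $U^{*i}$ are independent, with unimodal densities of height $O(i^{-1/2})$. So every first partial derivative of $U^{*i}$ has norm $O(i^{-1/2})$. Writing $g$ as a convolution of $r+1$ such factors gives $\|\partial^\alpha g\|=O(j^{-(r+1)/2})$ for $|\alpha|=r+1$. By Taylor's formula,
$$\Big\|g*\delta_y-\sum_{|\alpha|\le r}\frac{(-y)^\alpha}{\alpha!}\partial^\alpha g\Big\|\le C_r(1+|y|)^{r+1}j^{-(r+1)/2}.$$
On the lattice the same bound follows from Newton's formula, with convolution by $\delta_{e_1}-\delta_0,\dots,\delta_{e_p}-\delta_0$ in place of the partial derivatives and with coefficients $\binom y\alpha$. In both cases the coefficients with $\alpha\ne0$ are polynomials of degree at most $r$ that vanish at $0$. Integration against $\chi$ removes them. ∎

### A.2 Proof of Lemma 3.1 and Theorem 3.1

Let $P\in\mathcal P$. Since $\mu_{s-1}(d,P)<\mu'$, we can apply Lemma A.2 to a constant sequence. It gives a $\mu'$-admissible law $\nu_P$ with all moments finite and moment vector $\vartheta(P)$. The functions in (2) give property 2. They are bounded, so property 3 holds for some radius $R_P>0$. The open balls of radius $R_P/4$ around the points $\vartheta(P)$ cover the compact set $\vartheta(\mathcal P)$. A finite subcover proves Lemma 3.1.

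Now fix $l$ and two neighboring datasets. Their sums differ by an element of $K-K$. If $N$ were drawn from $\nu_l$, the two laws of $S_n-N$ would be $\mu'$-close. The actual laws have densities in $[\lambda^{-1/2},\lambda^{1/2}]$ with respect to these, so they are $\mu''$-close by Lemma A.1. The index $l$ is a function of $\tilde\vartheta$, and composition proves Theorem 3.1. ∎

### A.3 Proof of Theorem 3.2

**Upper bound.** The statistic in step 2 has sensitivity $O(1/n)$. By Hoeffding's inequality for U-statistics, both $\hat\vartheta$ and $\tilde\vartheta$ are within $\min_lR_l/4$ of $\vartheta(P)$ with probability $1-O(e^{-cn})$. On this event the chosen index satisfies $|\tilde\vartheta-\vartheta_l|\le R_l/2$, and hence $|\hat\vartheta-\vartheta_l|\le R_l$.

Consider the signed version of the algorithm, which always uses $w_l(\cdot;\hat\vartheta)\nu_l$. The weights are uniformly bounded, so its signed output law is within $O(e^{-cn})$ of the true one.

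The weight is affine in $\vartheta$. Thus $w_l(\cdot;\hat\vartheta)$ is the average over $D$ of the weights $w_l(\cdot;(S_D^\alpha))$. For a possible value $u$ of $S_D$, let $\chi_{l,u}$ be the image of $w_l(\cdot;(u^\alpha))\nu_l$ under $y\mapsto u-y$. By property 2, the measure $w_l(\cdot;(u^\alpha))\nu_l$ integrates every polynomial $h$ of degree at most $r$ to $h(u)$. So $\chi_{l,u}$ satisfies the hypotheses of Lemma A.3, uniformly in $l$ and $u$. Since $S_n-N=S_{D^c}+(S_D-N)$, the signed output law is
$$\binom nd^{-1}\sum_D\mathbb E\big[\delta_{S_{D^c}}*\chi_{l,S_D}\big].$$
Replacing each $\chi_{l,S_D}$ by $\delta_0$ gives the law of $S_{n-d}$.

Fix $D$. Condition on the records in $D$, on the first $\lfloor n/2\rfloor$ records, and on the noise of step 2. Then $l$ and $S_D$ are fixed. The sum $S_{D^c}$ is a constant plus a sum of $j\ge n/2-d$ independent records with law $P$. By Lemma A.3 the replacement costs $O(n^{-(r+1)/2})=O(n^{-s})$.

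**Lower bound.** Suppose that, along a subsequence, there are $\mu$-GDP mechanisms $M$ with worst-case error $\varepsilon_n=o(n^{-s})$. We show that $\mu_s(d)\le\mu$. After post-processing we may assume that $M$ takes values in $\mathbb G$. Fix an interior $P$, and put $m=n-d$ and $N=S_n-M$.

*The moments of $N$.* Let $F=\{y:|y-mb|\le L_n\sqrt n\}$, where $L_n\to\infty$ will be chosen below. A change of measure gives
$$\mathbb E_P\big[e^{a\cdot N}\mathbb 1_F(M)\big]=e^{d\Lambda(a)}\,\mathbb E_{P_a}\big[e^{m\Lambda(a)-a\cdot M}\mathbb 1_F(M)\big].$$
For $|a|\le2s/\sqrt n$ and large $n$ we have $P_a\in\mathcal P$, and the integrand on the right is at most $e^{CL_n}$. Replacing $M$ by $S_m$ changes the expectation on the right by at most $e^{CL_n}\varepsilon_n$ and turns it into $\mathbb P_P(S_m\in F)$, which tends to one.

Let $L_n$ grow so slowly that $e^{CL_n}\varepsilon_n=o(n^{-s})$. Dividing by the same identity for $a=0$ gives
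$$\mathbb E_P[e^{a\cdot N}\mid M\in F]=\mathbb E_Pe^{a\cdot S_d}+o(n^{-s}),\qquad|a|\le2s/\sqrt n.\tag{7}$$

Define $h_n(y)=\big(\sqrt n(e^{y_i/\sqrt n}-1)\big)_{i\le p}$. For $|\alpha|\le2s$, the function $h_n(y)^\alpha$ is a linear combination of the functions $e^{\beta\cdot y/\sqrt n}$ with $\beta\le\alpha$, and the coefficients are $O(n^s)$. By (7),
$$\mathbb E_P[h_n(N)^\alpha\mid M\in F]=\mathbb E_Ph_n(S_d)^\alpha+o(1)\longrightarrow\mathbb E_PS_d^\alpha .$$
The conditional laws $\nu_n$ of $h_n(N)$ are therefore tight. Along a further subsequence they converge to a law $\nu$. Since $\mathbb P_P(M\in F)\to1$ and $h_n^{-1}$ tends to the identity locally uniformly, $N$ itself converges in law to $\nu$. In particular, $\nu$ is carried by $\mathbb G$.

*The limit is admissible.* Let $v=x-x'$ with $x,x'\in K$. Let $A,A'$ be the balls of radius $\eta$ around $x,x'$, which have positive probability. Replace one uniformly chosen record by a draw from $P(\cdot\mid A)$, or the same record by a draw from $P(\cdot\mid A')$. This yields neighboring datasets $Y$ and $Y'$.

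The law of $Y$ has density $n^{-1}\sum_i\mathbb 1_A(X_i)/P(A)$ with respect to $P^{\otimes n}$. This density tends to one in $L^1$, and the same holds for $Y'$. So $S_n(Y)-M(Y)$ and $S_n(Y')-M(Y')$ both converge in law to $\nu$.

Let $f$ be a Lipschitz test. Given $Y$ and $Y'$, apply the privacy inequality to the test $y\mapsto f(S_n(Y)-y)$. Jensen's inequality then gives
$$\mathbb Ef\big(S_n(Y)-M(Y')\big)\le\Gamma_\mu\Big(\mathbb Ef\big(S_n(Y)-M(Y)\big)\Big).$$
Since $|S_n(Y)-S_n(Y')-v|\le2\eta$, we obtain $(\nu*\delta_v)f\le\Gamma_\mu(\nu f)+O(\eta)$ in the limit. Letting $\eta\to0$ shows that $\nu$ is $\mu$-admissible.

*Conclusion.* Lemma A.2, applied to the laws $\nu_n$, gives $\mu_s(d,P)\le\mu$ for every interior $P$. For general $P\in\mathcal P$, take interior laws $P_j\to P$. For each $j$, take a $(\mu+1/j)$-admissible law with the moments of $P_j^{*d}$ up to order $2s$. These laws are tight, and any weak limit is $\mu$-admissible. Lemma A.2 again gives $\mu_s(d,P)\le\mu$. ∎

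### A.4 Proof of Theorem 3.3

Part 2 rests on the fact that the law of a long sum becomes private once an exponentially small tail is added. We state this in a form that also serves for Theorem 3.4.

Let $I(u)=\Phi'(\Phi^{-1}(u))$. This function is concave and symmetric about $1/2$, and $I(u)\ge cu\sqrt{\log(1/u)}$ for $u\le1/2$. Put $D_0=3\operatorname{diam}K$. From now on, constants without subscripts do not depend on $d$, $V$, $\rho$ or $\gamma$.

**Lemma A.4.** *Fix a small $\rho>0$ and $0<\gamma\le\rho^2$. Let $V$ be large, depending on $\rho$ and $\gamma$, and let $e^{-\gamma V/2}\le\kappa\le1$. Let $q,q'$ be probability densities on $\mathbb G$, and let $y_0,y_0'\in\mathbb R^p$ satisfy $|y_0-y_0'|\le\kappa D_0$. For a covariance matrix $\Sigma$ with eigenvalues in $[c,C]$, put $z=(V\Sigma)^{-1/2}(y-y_0)$ and $H=\{|y-y_0|\le\rho V\}$. Assume the following.*

*(i) There is a vector $w$ with $|w|\le\Delta+C\rho$ such that, on $H$,*
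$$q(y)\le\det(2\pi V\Sigma)^{-1/2}e^{-(1-C\rho)|z|^2/2+C\rho},\qquad\frac{q'(y)}{q(y)}-1=\frac{\kappa}{\sqrt V}\big\{w\cdot z+O(\rho(1+|z|))\big\}.$$

*(ii) Outside $H$, both densities are at most $e^{-4\gamma V}$. Both vanish for $|y-y_0|>D_0V$.*

*Let $\tau(y)\propto e^{-\gamma|y-y_0|/D_0}$ have mass $t=e^{-2\gamma V}$, and let $\nu_0=(q+\tau)/(1+t)$. Define $\tau'$ and $\nu_0'$ in the same way from $y_0'$ and $q'$. Then every test $f$ satisfies*
$$|\nu_0'f-\nu_0f|\le\mu^*I(\nu_0f),\qquad\mu^*=(\Delta+C\rho)\kappa/\sqrt V.\tag{8}$$
*If the assumptions also hold with the roles exchanged, then $\nu_0$ and $\nu_0'$ are $\mu^*$-close.*

*Proof.* Passing to $1-f$ if necessary, assume that $u=\nu_0f\le1/2$.

We first treat the integral over $H$. In the lattice case, spread each atom uniformly over a unit cube. This changes $z$ by $O(V^{-1/2})$ and $|z|^2$ by $O(\rho)$, so (i) is preserved. By (i), we can write $\mathbb 1_Hfq$ as $1+C\rho$ times a test $\tilde f$ times the density of $N(y_0,(1+C'\rho)V\Sigma)$. For large $V$, the mean of $\tilde f$ under this normal law is at most $(1+t)u/(1+C\rho)\le u$.

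If $\xi$ is a standard normal variable and $\tilde f$ is a test with mean at most $u\le1/2$, the Neyman–Pearson lemma gives $|\mathbb E\xi\tilde f|\le I(u)$ and $\mathbb E|\xi|\tilde f\le2I(u)$. Also $u\le2I(u)$. Hence
$$\Big|\int_Hf(q'-q)\Big|\le(\Delta+C\rho)\kappa V^{-1/2}I(u).$$

Next, $\tau\ge c_\gamma e^{-3\gamma V}$ for $|y-y_0|\le D_0V$. So (ii) gives $|q'-q|\le\gamma\kappa\tau$ outside $H$. Everywhere we have $|\tau'-\tau|\le C\gamma\kappa\tau$. These two terms contribute at most
$$C\gamma\kappa\int f\tau\le C\gamma\kappa\min(u,t)\le C\gamma\kappa\frac{I(u)}{\sqrt{\gamma V}}\le C\rho\kappa V^{-1/2}I(u).$$
This proves (8).

Finally, let $u=\nu_0f$ and $u'=\nu_0'f$. If (8) holds in both directions, then $|u-u'|\le\mu^*\min\{I(u),I(u')\}$. The derivative of $\Phi^{-1}$ is $1/I$, and $I$ is concave. So either $u=u'$ or $|\Phi^{-1}(u)-\Phi^{-1}(u')|\le\mu^*$. ∎

*Proof of part 1.* Let $\nu$ be $\mu$-admissible with covariance $d\Sigma$. Apply (1) to $\nu$, $\nu*\delta_v$ and $h(y)=v^\top\Sigma^{-1}y$. This gives $v^\top\Sigma^{-1}v\le d(e^{\mu^2}-1)$. Now maximize over $v$ and $P$.

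*Proof of part 2.* Use Lemma A.4 with
$$V=d,\quad\kappa=1,\quad q=q_d,\quad q'=q_d(\cdot-v),\quad y_0=db,\quad y_0'=db+v.$$
Condition (i) follows from (5) and (6), with $w=\Sigma^{-1/2}v$. Condition (ii) follows from Hoeffding's inequality if $\gamma$ is a small multiple of $\rho^2$. In the continuous case, apply that inequality to $S_{d-n_0}$ and use the bounded density of $S_{n_0}$. Here $\nu_0'=\nu_0*\delta_v$, and replacing $v$ by $-v$ exchanges the roles. So $\nu_0$ is admissible with parameter $(\Delta+C\rho)/\sqrt d$.

It remains to cancel the moments of $\tau$ up to order $r=2\lfloor c_1d\rfloor$, for a small $c_1>0$. Let $y_1\in\mathbb Z^p$ be a point nearest to $db$. Let $L_x$, $x\in\{0,\dots,r\}^p$, be the tensor-product Lagrange polynomials of this grid. For $o\in[0,1)^p$, with $o=0$ only in the lattice case, put
$$g(y_1+o+x)=\int L_x(y-y_1-o)\,\tau(y)\,dy,$$
and let $g=0$ elsewhere. Lagrange's formula gives $\int hg=\int h\tau$ for every polynomial $h$ of degree at most $r$.

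The inequality $\xi^r/r!\le\theta^{-r}e^{\theta\xi}$ for $\xi\ge0$, with $\theta=\gamma/(2pD_0)$, yields
$$|L_x(y)|\le\prod_{i=1}^p\frac{2^r(|y_i|+r)^r}{r!}\le C_\gamma^r\,e^{\gamma|y|/(2D_0)}.$$
Hence $|g|\le C_\gamma^{r+1}e^{-2\gamma d}$. For small $c_1$ the support of $g$ lies in $H$, and there (5) gives $q\ge cd^{-p/2}e^{-C(r+1)^2/d}$. So $|g|\le e^{-\gamma d}q$ if $c_1=c_1(\rho,\gamma)$ is small and $d$ is large.

The density $\nu=q+\tau-g$ is therefore nonnegative. It has mass one and the moments of $S_d$ up to order $r$, and $\nu/\nu_0=1+O(e^{-\gamma d})$. By Lemma A.1 it is admissible with parameter $(\Delta+C\rho)/\sqrt d+O(e^{-\gamma d})$. All bounds are uniform in $P$, and a small $\rho$ gives the claim.

*Proof of part 3.* Suppose that $\mu_s(d)<\mu$ for all $s$. By the method of moments, the law of $S_d$ is then a weak limit of $\mu$-admissible laws. This is impossible, because its support is bounded.

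In the lattice case let $2s>\ell d$. The first coordinate of $S_d$ then lies in a set $J$ of $2s$ consecutive integers. The polynomial $\prod_{j\in J}(y_1-j)$ in the first coordinate $y_1$ is nonnegative on $\mathbb Z^p$ and has mean zero under the law of $S_d$. It would thus vanish on the support of any law on $\mathbb Z^p$ with the same moments up to order $2s$. No admissible law has this property. ∎

### A.5 Proof of Theorem 3.4

Put $\kappa=m/n$ and $V=md/n$. Then $\kappa^2/V=1/d-1/n$ and $V\le\min(m,d)\le2V$.

**Upper bound.** Fix a small $\rho$ and let $L=\lceil(1-\rho)c_0n\rceil$. We first enforce that every category occurs at least $L$ times. List, in a fixed order of the categories, the records in excess of $L$ in their category. This list has at least $n-kL$ entries. Form a new dataset from its first $n-kL$ entries and $L$ copies of each category.

Replacing one original record removes at most one entry from the sorted list and adds at most one. The new counts therefore change by at most one replacement. Under any $P\in\mathcal P$, the new counts equal the old ones with probability $1-O(e^{-c_\rho n})$.

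Let $T$ be the sum of the new records, and let $q_j$ and $\Sigma$ refer to their empirical law. This law belongs to the model with $(1-\rho)c_0$ in place of $c_0$. That model satisfies (A1), and its value of $\Delta$ exceeds the original one by at most $C\rho$. The sum of $m$ new records drawn without replacement has density
$$q(y)=q_m(y)\,q_d(T-y)/q_n(T).$$
The analogous formula holds for any value of the sum, with the same densities $q_j$. So for a neighboring dataset with sum $T+v$,
$$\frac{q'(y)}{q(y)}=\frac{q_d(T+v-y)}{q_d(T-y)}\cdot\frac{q_n(T)}{q_n(T+v)}.$$

Take $y_0=\kappa T$, $y_0'=\kappa(T+v)$ and $Z=y-y_0$. Since $1/m+1/d=1/V$, formula (5) gives the first part of condition (i) of Lemma A.4. By (6), on $H$,
$$\frac{q'(y)}{q(y)}-1=\frac{v^\top\Sigma^{-1}Z}{d}+O\Big(\frac{\rho|Z|+1}{d}\Big).$$
This is the second part, because $\sqrt V/d=\kappa/\sqrt V$.

Condition (ii) follows from Hoeffding's inequality for sampling without replacement, applied to the smaller of the subsample and its complement. Finally, $\kappa\ge1/n\ge e^{-\gamma V/2}$ for large $n$.

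By Lemma A.4, a draw from $\nu_0$ is GDP with parameter $(\Delta+C\rho)\kappa/\sqrt V$. This is at most $\mu$ if $\rho$ is small. The error of this mechanism is at most $e^{-2\gamma V}+O(e^{-c_\rho n})$.

**Lower bound.** Let $M$ be $\mu$-GDP with worst-case error $\varepsilon_n$. By post-processing and by permuting the records at random, we may assume that $M$ lies in the support of $S_m$ and that its law depends on the data only through $S_n$. Choose an interior $P$ and $v=x-x'$ with
$$\delta^2:=v^\top\Sigma^{-1}v>(1-\varepsilon)\Delta^2,$$
and put $a=\Sigma^{-1}v$.

For $j=1,2$, let $F_j(S_n)$ be the difference between $\mathbb E[(a\cdot M)^j\mid S_n]$ and the corresponding conditional moment for a genuine subsample. The map $Q\mapsto\mathbb E_QF_j$ is a polynomial of degree at most $n$, bounded by $Cn^2\varepsilon_n$ on $\mathcal P$. By Markov's inequality for polynomials, its derivatives of order at most two at $P$ are $O(n^6\varepsilon_n)$. Differentiating along exponential tilts of $P$ gives
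$$\mathbb E_P[F_j(S_n)S_n^\alpha]=O(n^8\varepsilon_n),\qquad|\alpha|\le2.$$

Conditioning on the category of $X_1$ multiplies the law of $S_n$ by an affine function of $S_n$ with bounded coefficients. Up to $O(n^8\varepsilon_n)$, the following two quantities therefore have the values that they take for a genuine subsample:
$$\mathbb E[a\cdot M\mid X_1=x]-\mathbb E[a\cdot M\mid X_1=x']=\kappa\delta^2+O(n^8\varepsilon_n),$$
$$\mathbb E[(a\cdot M-\kappa\,a\cdot S_n)^2\mid X_1=x']=V\delta^2\{1+O(1/n)\}+O(n^8\varepsilon_n).$$

Apply (1) conditionally on $X_2,\dots,X_n$, and then Jensen's inequality. This shows that the square of the first quantity is at most $e^{\mu^2}-1$ times the second. Note that $\mu^2\le\Delta^2/d\to0$. If $\varepsilon_n\le n^{-10}$ along a subsequence, we obtain
$$\mu^2\ge(1-o(1))\,\delta^2\kappa^2/V=(1-o(1))\,\delta^2\Big(\frac1d-\frac1n\Big).$$
This contradicts the assumed bound on $\mu$. ∎
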